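\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{A Converse of the Shafer--Sonnenschein Theorem and the Scope of Variational Methods for Generalized Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We determine which preferences guarantee an equilibrium in generalized games. Let $P$ be an arbitrary preference map on a compact convex subset of $\R^d$. Consider the games with continuous convex constraints in which at most $d+1$ players have the preference $P$ and the others maximize continuous concave functions. We prove that all these games have an equilibrium if and only if $P$ is contained in a preference map satisfying the hypotheses of Shafer and Sonnenschein. It follows that a preference on $\R^d$ guarantees equilibrium if and only if it admits a quasi-variational reformulation on every compact convex set. The number $d+1$ is optimal, and both characterizations fail in every infinite dimensional separable Banach space. The variational characterization survives in these spaces for convex preferences which are lower semi-continuous or upper mid-point continuous. The main tool is a converse of Kakutani's fixed point theorem.
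\end{abstract}

\section{Introduction}\label{intro}
Generalized games go back to the work of Arrow and Debreu \cite{debreu} on competitive economies. Let $\Lambda$ be a finite set of players. Player $\nu$ selects $x_\nu$ from a subset $C_\nu$ of a Banach space $X_\nu$, and we write
\[
C=\prod_{\nu\in\Lambda}C_\nu,\qquad C_{-\nu}=\prod_{\mu\neq\nu}C_\mu,\qquad x=(x_\nu,x_{-\nu})\in C.
\]
At the profile $x$, the set $K_\nu(x)\subseteq C_\nu$ consists of the strategies feasible for $\nu$, and $P_\nu(x)\subseteq X_\nu$ consists of those strictly preferred to $x_\nu$. A profile $\bar x$ is an equilibrium of the game $\Gamma=(C_\nu,K_\nu,P_\nu)_{\nu\in\Lambda}$ if
\[
\bar x_\nu\in K_\nu(\bar x)\quad\text{and}\quad P_\nu(\bar x)\cap K_\nu(\bar x)=\emptyset\quad\text{for all }\nu\in\Lambda.
\]

Shafer and Sonnenschein \cite{shafer} showed that completeness and transitivity of preferences play no role in the existence of equilibrium. For compact convex strategy sets in Euclidean spaces and continuous convex constraints, it suffices that each $P_\nu$ has an open graph and $x_\nu\notin\co P_\nu(x)$. It also suffices that $P_\nu$ is contained in such a map, and majorization became a standard device with \cite{borglin,yannelis}. Many other sufficient conditions are now available for discontinuous preferences (see \cite{reny,he} and the references there). On the side of necessity, Tian \cite{tian} characterized the existence of equilibrium in one given game, and Tian and Zhou \cite{tianzhou} characterized the conclusion of Berge's maximum theorem. These results do not identify the preferences which can be placed in \emph{any} game without destroying equilibrium.

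A second line of work replaces $P_\nu$ by an upper semi-continuous operator built from normal cones, and then solves a variational or quasi-variational inequality. In Euclidean spaces this was done for maximal elements in \cite{milasi,donato} and for games in \cite{cotrina,sv1}. Sultana and Valecha \cite{sv}, using a construction of Castellani and Giuli \cite{giuli}, obtained such a principal operator in Banach spaces. They assume convexity and mid-point continuity, a notion adapted from Gorno and Rivello \cite{gorno} which is weaker than openness of the graph. Their result raises two questions. How far can the hypotheses on a preference be weakened? And does the variational method lose anything, that is, can a preference guarantee equilibrium without having a principal operator?

Our aim is to answer both questions. We call a preference map solvable if an equilibrium exists whenever players with this preference face players with continuous concave objective functions. For strategies in $\R^d$, and with no assumption at all on the preference, we prove that it is solvable if and only if it has a majorant satisfying the hypotheses of \cite{shafer} (Theorem \ref{main}). Thus the Shafer--Sonnenschein class is, up to majorization, the largest possible one. This is a maximal domain theorem, of the kind proved by Gul and Stacchetti \cite{gul} for markets with indivisible goods. We deduce that the variational method reaches every solvable preference on $\R^d$ (Theorem \ref{variational}). A failure of solvability is always revealed by $d+1$ players with the given preference, and $d$ players need not reveal it. In infinite dimensions we characterize solvability for convex preferences under a weak continuity assumption (Theorem \ref{banach}). Without that assumption there are solvable preferences which have neither a majorant nor a principal operator (Theorem \ref{sharp}).

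\section{Notations and Definitions}
Throughout, $X\neq\{0\}$ and $Y$ are separable real Banach spaces. Separability is natural here, since every game below is played on compact sets. The closed unit ball $B_X^*$ of $X^*$ carries the weak$^*$ topology. It is compact and metrizable, and the pairing is jointly continuous on $B_X^*\times X$. The letter $E$ always denotes a non-empty compact convex subset of $X$.

A \emph{Kakutani map} is a multi-valued map into a compact convex set which has a closed graph and non-empty convex values. Such a map is upper semi-continuous (u.s.c.). We call $S$ a \emph{sub-map} of $G$ if $S(\omega)\subseteq G(\omega)$ for all $\omega$. We refer to \cite{aliprantis} for lower semi-continuous (l.s.c.) maps, Berge's maximum theorem and the Kakutani--Fan--Glicksberg theorem.

By a \emph{game} we always mean a generalized game with finitely many players in which each $C_\nu$ is non-empty, compact and convex, and each $K_\nu:C\rightrightarrows C_\nu$ is u.s.c.\ and l.s.c.\ with non-empty closed convex values.

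\begin{theorem}[Shafer--Sonnenschein \cite{shafer}]\label{SS}
A game has an equilibrium if, for each $\nu$, the space $X_\nu$ is finite dimensional, $P_\nu:C\rightrightarrows C_\nu$ has a relatively open graph in $C\times C_\nu$, and $x_\nu\notin\co P_\nu(x)$ for all $x\in C$.
\end{theorem}

A \emph{preference map} is any map $P:X\times Y\rightrightarrows X$, with empty values allowed. The variable $y$ records the influence of rivals, and one may take $Y=\{0\}$ if there is none.

\begin{definition}
A player $\nu$ in a game is
\begin{itemize}
\item[-] \emph{classical} if $X_\nu$ is finite dimensional and $P_\nu(x)=\{z\in C_\nu\mid u_\nu(z,x_{-\nu})>u_\nu(x)\}$, where $u_\nu:C\to\R$ is continuous and is concave in $x_\nu$;
\item[-] a \emph{$P$-player on $E$} if $X_\nu=X$, $C_\nu\subseteq E$ and $P_\nu(x)=P(x_\nu,\varphi_\nu(x_{-\nu}))$ for some continuous $\varphi_\nu:C_{-\nu}\to Y$.
\end{itemize}
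The map $P$ is \emph{$k$-solvable on $E$} if every game consisting of classical players and at most $k$ $P$-players on $E$ has an equilibrium. It is \emph{solvable on $E$} if this holds for all $k$. We omit ``on $E$'' when the property holds for every $E$.
\end{definition}

\begin{definition}
A \emph{majorant} of $P$ on $E$ is a map $Q:E\times Y\rightrightarrows E$ with relatively open graph in $E\times Y\times E$ such that
\[
P(x,y)\cap E\subseteq Q(x,y)\quad\text{and}\quad x\notin\co Q(x,y)\qquad\text{for all }(x,y)\in E\times Y.
\]
A \emph{principal operator} of $P$ on $E$ is a Kakutani map $F:E\times Y\rightrightarrows B_X^*$ such that
\begin{equation}\label{strict}
\langle x^*,z-x\rangle<0\quad\text{for all }x^*\in F(x,y)\text{ and }z\in P(x,y)\cap E.
\end{equation}
A principal operator on $X$ is defined in the same way.
\end{definition}

Inequality (\ref{strict}) is the property which turns solutions of a quasi-variational inequality into equilibria (compare \cite[Propositions 4.4 and 4.5]{sv}). All the notions ``on $E$'' depend only on the sets $P(x,y)\cap E$ with $x\in E$, so they also apply to preferences given only on $E$.

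\section{A Converse of Kakutani's Theorem}\label{sec_kakutani}
In this section, we characterize the existence of a Kakutani sub-map by a fixed point property. The existence of u.s.c.\ compact valued sub-maps is studied in topology through tri-quotient and inductively perfect maps \cite{michael,debs}, and condition (c) of Theorem \ref{selection} is related in spirit to these notions. We first show that neighbourhoods chosen one after another can be chosen all at once.

\begin{proposition}\label{box}
Let $Z$ be a separable metric space and $D\subseteq Z$. Let $\Sigma\subseteq Z^m$ be invariant under permutations of the coordinates. Suppose that
\[
\forall\zeta_1\in D\ \exists U_1\ \ \forall\zeta_2\in D\ \exists U_2\ \cdots\ \forall\zeta_m\in D\ \exists U_m:\quad (U_1\times\dots\times U_m)\cap\Sigma=\emptyset,
\]
where $U_i$ ranges over the open neighbourhoods of $\zeta_i$. Then there is an open set $O\supseteq D$ with $O^m\cap\Sigma=\emptyset$.
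\end{proposition}
\begin{proof}
Call an $m$-tuple of open sets \emph{good} if its product misses $\Sigma$. For $j<m$, call $(U_1,\dots,U_j)$ good if every $\zeta\in D$ has an open neighbourhood $U$ such that $(U_1,\dots,U_j,U)$ is good. The hypothesis says that the empty tuple is good. By downward induction on $j$, a good tuple remains good when its entries are made smaller.

Enumerate a countable base of $Z$, and let $\mathcal B_r$ consist of its first $r$ members. Fix $\zeta\in D$ and put $r_0(\zeta)=0$. For $j=1,\dots,m$, choose successively a basic neighbourhood $V_j(\zeta)$ of $\zeta$ and an integer $r_j(\zeta)\geq r_{j-1}(\zeta)$ such that
\begin{itemize}
\item[(i)] $(U_1,\dots,U_{j-1},V_j(\zeta))$ is good whenever $(U_1,\dots,U_{j-1})$ is good and has entries in $\mathcal B_{r_{j-1}(\zeta)}$;
\item[(ii)] $V_j(\zeta)\in\mathcal B_{r_j(\zeta)}$.
\end{itemize}
This is possible because (i) involves only finitely many tuples. Define
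\[
O=\bigcup_{\zeta\in D}\ \bigcap_{j=1}^mV_j(\zeta).
\]

Take $a_1,\dots,a_m\in O$, and $\zeta_i\in D$ with $a_i\in\bigcap_jV_j(\zeta_i)$. Reorder the pairs $(a_i,\zeta_i)$ so that $\zeta_1$ has the least value of $r_1$, then $\zeta_2$ has the least value of $r_2$ among those remaining, and so on. (This is the ordering of the moving knife procedure \cite{dubins}.) For $i<j$ we obtain
\[
r_i(\zeta_i)\leq r_i(\zeta_j)\leq r_{j-1}(\zeta_j).
\]
By (i), (ii) and induction on $j$, the tuple $(V_1(\zeta_1),\dots,V_j(\zeta_j))$ is good for each $j\leq m$. Hence $(a_1,\dots,a_m)\notin\Sigma$. By symmetry of $\Sigma$, the same holds in the original order.
\end{proof}

Let $\Omega$ be a non-empty convex subset of a separable normed space. Let $B\subseteq\R^d$, $d\geq1$, be non-empty, compact and convex, and let $\mathcal A$ be the space of affine functions on $B$ with the supremum norm. For an arbitrary set $D\subseteq\Omega\times\mathcal A$, define
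\begin{equation}\label{G}
G(\omega)=\{q\in B\mid f(q)<0\text{ whenever }(\omega,f)\in D\}.
\end{equation}
By the separation theorem, every map $\Omega\rightrightarrows B$ with closed convex values has this form.

\begin{theorem}\label{selection}
Let $G$ be given by (\ref{G}) and put $m=d+1$. The following are equivalent:
\begin{itemize}
\item[(a)] $G$ has a Kakutani sub-map;
\item[(b)] for every continuous $\Phi=(\Phi_1,\dots,\Phi_m):B^m\to\Omega^m$, there is $q\in B^m$ with $q_c\in G(\Phi_c(q))$ for $c=1,\dots,m$;
\item[(c)] $\forall(\omega_1,f_1)\in D\ \exists\eta_1>0\ \cdots\ \forall(\omega_m,f_m)\in D\ \exists\eta_m>0$: if the open balls of $\Omega$ with centres $\omega_i$ and radii $\eta_i$ have a common point, then some $q\in B$ satisfies $f_i(q)\leq-\eta_i$ for all $i$.
\end{itemize}
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). If $S$ is a Kakutani sub-map, apply Kakutani's theorem to $q\mapsto\prod_cS(\Phi_c(q))$.

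\smallskip
(c)$\Rightarrow$(a). Give $Z=\Omega\times\mathcal A$ the maximum metric. Let $\Sigma$ consist of the tuples $((\omega,g_1),\dots,(\omega,g_m))$, with a common first coordinate, for which no $q\in B$ satisfies $g_i(q)\leq0$ for all $i$. By (c), the hypothesis of Proposition \ref{box} holds, with $U_i$ the open ball of radius $\eta_i$ about $(\omega_i,f_i)$. Take the resulting open set $O$ and put
\[
S(\omega)=\{q\in B\mid g(q)\leq0\text{ whenever }(\omega,g)\in O\}.
\]
This is an intersection of compact convex subsets of $\R^d$, any $d+1$ of which meet. It is non-empty by Helly's theorem. If $\omega_n\to\omega$ and $(\omega,g)\in O$, then $(\omega_n,g)\in O$ for large $n$, so $S$ has a closed graph. Finally, if $(\omega,f)\in D$, then $(\omega,f+\epsilon)\in O$ for some $\epsilon>0$. Thus $S(\omega)\subseteq G(\omega)$.

\smallskip
(b)$\Rightarrow$(c). Suppose that (c) fails. We construct a map $\Phi$ violating (b).

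\emph{Step 1: a tree of constraints.} Apply the negation of (c) with $\eta_j=1/n_j$ for $j\leq d$. For every sequence $s$ of positive integers of length at most $d$, including the empty sequence, we obtain $(\omega_s,f_s)\in D$ with the following two properties. First,
\begin{equation}\label{T1}
\|\omega_{(s,n)}-\omega_s\|\leq1/n,
\end{equation}
because the ball of radius $1/n$ about $\omega_s$ meets arbitrarily small balls about $\omega_{(s,n)}$. Second, since $\eta_m>0$ is arbitrary, for $s=(n_1,\dots,n_d)$ there is no $b\in B$ with
\begin{equation}\label{T2}
f_s(b)<0\quad\text{and}\quad f_{(n_1,\dots,n_j)}(b)\leq-1/n_{j+1}\quad(0\leq j<d).
\end{equation}

\emph{Step 2: definition of $\Phi$.} Each coordinate $\Phi_c$ will follow a branch of the tree. To change branches continuously it must pass through points where nothing is known about $G$. We therefore arrange that at each level at most one coordinate is changing its branch. For this we use staggered intervals, as in the proof of Kolmogorov's superposition theorem (see \cite{ostrand}).

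For $t>0$ and $c\in\{1,\dots,m\}$, let $n_c(t)$ be the least integer $n\geq1/t$ with $n\equiv c\pmod m$, and let
\[
\rho_c(t)=\min\{1,\ 2\dist(1/t,\,c+m\mathbb Z)\}.
\]
The function $\rho_c$ is continuous, and $n_c$ is constant near every $t$ with $\rho_c(t)>0$. For each $t$, at most one $c$ has $\rho_c(t)<1$.

We define numbers $t_j,w_c^j\in[0,1]$ and sequences $s_c^j$ of length $j$, all depending on $q\in B^m$. Put $t_0=1$, $w_c^0=1$ and $s_c^0=\emptyset$. Let $0\leq j<d$. Where $t_j=0$, put $t_{j+1}=0$. Where $t_j>0$, put
\begin{equation}\label{t}
t_{j+1}=\min\Big\{t_j,\ \min_{1\leq c\leq m}\max\{-f_{s_c^j}(q_c),\ 1-w_c^j\}\Big\}.
\end{equation}
Where $t_{j+1}>0$, put
\[
s_c^{j+1}=(s_c^j,n_c(t_{j+1})),\qquad w_c^{j+1}=w_c^j\,\rho_c(t_{j+1}).
\]
Let $\ell=\ell(q)$ be the largest $j\leq d$ with $t_j>0$, and define
\begin{equation}\label{Phi}
\Phi_c(q)=\omega_\emptyset+\sum_{j=1}^{\ell}w_c^j\big(\omega_{s_c^j}-\omega_{s_c^{j-1}}\big).
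\end{equation}
Since $1=w_c^0\geq w_c^1\geq\dots\geq w_c^\ell\geq0$, this is a convex combination of points of $\Omega$. Moreover,
\begin{equation}\label{settled}
w_c^\ell=1\quad\text{implies}\quad\Phi_c(q)=\omega_{s_c^\ell}.
\end{equation}

\emph{Step 3: continuity.} We claim that $t_j$ is continuous on $B^m$, that $w_c^j$ is continuous on the open set $\{t_j>0\}$, and that $s_c^j$ is locally constant on $\{t_j>0,\ w_c^j>0\}$. This is clear for $j=0$. Assume it for some $j<d$, and consider on $\{t_j>0\}$ the function
\[
h_c=\min\big\{1,\max\{-f_{s_c^j}(q_c),1-w_c^j\}\big\}.
\]
It is continuous where $w_c^j>0$. It is also continuous where $w_c^j=0$, since $1-w_c^j\leq h_c\leq1$. Hence $t_{j+1}=\min\{t_j,h_1,\dots,h_m\}$ is continuous on $\{t_j>0\}$. Continuity at the other points follows from $0\leq t_{j+1}\leq t_j$. The assertions on $w_c^{j+1}$ and $s_c^{j+1}$ now follow from the properties of $\rho_c$ and $n_c$. This proves the claim.

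Extend the $j$-th summand of (\ref{Phi}) by zero to $\{t_j=0\}$. It is continuous where $t_j>0$ and $w_c^j>0$. By (\ref{T1}), its norm is at most $w_c^jt_j$ on $\{t_j>0\}$, so it is continuous at the remaining points too. Thus $\Phi$ is continuous.

\emph{Step 4: there is no solution.} Suppose $q_c\in G(\Phi_c(q))$ for all $c$. If $\ell<d$, then $t_{\ell+1}=0<t_\ell$. By (\ref{t}), some $c$ has $w_c^\ell=1$ and $f_{s_c^\ell}(q_c)\geq0$. But $q_c\in G(\omega_{s_c^\ell})$ by (\ref{settled}), which is a contradiction.

Let $\ell=d$. For each $j=1,\dots,d$, at most one $c$ has $\rho_c(t_j)<1$. As there are $d+1$ indices, some $c$ has $w_c^j=1$ for all $j$. By (\ref{settled}), $f_{s_c^d}(q_c)<0$. For $j<d$, formula (\ref{t}) and $t_{j+1}>0$ give
\[
f_{s_c^j}(q_c)\leq-t_{j+1}\leq-1/n_c(t_{j+1}).
\]
So $b=q_c$ satisfies (\ref{T2}) for $s=s_c^d$, which is again a contradiction.
\end{proof}

\section{Principal Operators for Preference Maps}
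We collect the facts on principal operators needed in Section \ref{sec_results}. The first is a form of the usual existence argument for quasi-variational inequalities (compare \cite[Theorem 3.3]{giuli}).

\begin{proposition}\label{qvi}
Consider a game in which all players outside $I\subseteq\Lambda$ are classical. Let $R>0$ and $\mathbb B=\prod_{\nu\in I}RB^*_{X_\nu}$. Let $W$ be the set of pairs $(x,x^*)\in C\times\mathbb B$ such that $x_\nu$ minimizes $\langle x_\nu^*,\cdot\rangle$ over $K_\nu(x)$ for $\nu\in I$, and maximizes $u_\nu(\cdot,x_{-\nu})$ over $K_\nu(x)$ for $\nu\notin I$. Then $W$ is compact and meets the graph of every Kakutani map $T:C\rightrightarrows\mathbb B$. In particular, a preference map with a principal operator on $E$ is solvable on $E$.
\end{proposition}
\begin{proof}
Let $M(x,x^*)\subseteq C$ be the product of the solution sets of these optimization problems. By Berge's theorem, $M$ is a Kakutani map. Hence $W=\{(x,x^*)\mid x\in M(x,x^*)\}$ is compact. The Kakutani--Fan--Glicksberg theorem gives a fixed point of $(x,x^*)\mapsto M(x,x^*)\times T(x)$, and it lies in $W$ and in the graph of $T$.

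For the last assertion, let $I$ be the set of $P$-players and $T(x)=\prod_{\nu\in I}F(x_\nu,\varphi_\nu(x_{-\nu}))$. At the point just found, $\langle x_\nu^*,z-x_\nu\rangle\geq0$ for all $\nu\in I$ and $z\in K_\nu(x)$. By (\ref{strict}), $x$ is an equilibrium.
\end{proof}

\begin{remark}\label{opmaj}
The same proof applies when different players have different preference maps, each with a principal operator. Also, a principal operator $F$ on $E$ yields the majorant
\[
Q(x,y)=\{z\in E\mid\langle x^*,z-x\rangle<0\text{ for all }x^*\in F(x,y)\}.
\]
Its graph is relatively open because $F$ has a closed graph and $B_X^*$ is compact.
\end{remark}

For $\omega=(x,y)$, denote the cone of improving directions by
\[
D_P(\omega)=\{\lambda(z-x)\mid\lambda>0,\ z\in P(\omega)\}.
\]

\begin{definition}
A preference map $P$
\begin{itemize}
\item[-] is \emph{mid-point continuous} \cite{gorno,sv} if, for all $\omega=(x,y)$ and $z\in P(\omega)$, there are $\theta\in(0,1]$ and a neighbourhood $V$ of $x+\theta(z-x)$ with $V\subseteq P(\omega')$ for all $\omega'$ near $\omega$;
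\item[-] is \emph{weakly upper mid-point continuous} if, for all $\omega=(x,y)$ and $z\in P(\omega)$, there is $\theta\in(0,1]$ with $\dist(x+\theta(z-x),P(\omega'))\to0$ as $\omega'\to\omega$;
\item[-] has a \emph{reversal} if there are $v\in D_P(\omega)$, $\omega_n\to\omega$ and $v_n\in D_P(\omega_n)$ with $v_n\to-v$.
\end{itemize}
\end{definition}

Every l.s.c.\ map is weakly upper mid-point continuous, with $\theta=1$. So is every upper mid-point continuous map in the sense of \cite{sv}, for which the above distance vanishes near $\omega$.

\begin{proposition}\label{operator}
Let $P$ have convex values.
\begin{itemize}
\item[(a)] If $P$ is weakly upper mid-point continuous and has no reversal, then it has a principal operator on $X$.
\item[(b)] The hypotheses of (a) hold if $P$ is mid-point continuous and $x\notin P(x,y)$ for all $(x,y)$.
\end{itemize}
\end{proposition}
\begin{proof}
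(a) If $v\in D_P(\omega)$ and $\omega_n\to\omega$, the continuity assumption gives $v_n\in D_P(\omega_n)$, for large $n$, with $v_n\to v$. Therefore
\[
N(\omega)=\{x^*\in B_X^*\mid\langle x^*,v\rangle\leq0\text{ for all }v\in D_P(\omega)\}
\]
is a Kakutani map. Let $(a_i)_{i\geq1}$ be dense in $X$. For $i,n\geq1$, let $U_{i,n}$ be the interior of
\[
\{\omega\mid\dist(-a_i,D_P(\omega)\cup\{0\})\geq2/n\},
\]
and define
\[
F_{i,n}(\omega)=\begin{cases}\{x^*\in N(\omega)\mid\langle x^*,a_i\rangle\leq-2/n\},&\text{if }\omega\in U_{i,n},\\ N(\omega),&\text{otherwise.}\end{cases}
\]
The values are non-empty by the Hahn--Banach theorem, as $D_P(\omega)\cup\{0\}$ is a convex cone. The graph is closed because $U_{i,n}$ is open. Put $F=\sum_{i,n}2^{-i-n}F_{i,n}$. This map has non-empty convex values in $B_X^*$. A diagonal subsequence argument in the compact metrizable space $B_X^*$ shows that its graph is closed.

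Let $v\in D_P(\omega)$. As there is no reversal, $v\neq0$, and for some $n$ we have $\dist(-v,D_P(\omega')\cup\{0\})\geq3/n$ for all $\omega'$ near $\omega$. Choose $i$ with $\|a_i-v\|<1/n$. Then $\omega\in U_{i,n}$, and $\langle x^*,v\rangle\leq-1/n$ for all $x^*\in F_{i,n}(\omega)$. All the other summands are non-positive on $v$. This proves (\ref{strict}).

(b) Only the absence of reversals needs proof. Suppose $v,v_n$ and $\omega_n=(x_n,y_n)$ form a reversal at $\omega=(x,y)$. After rescaling, $z=x+v\in P(\omega)$. Take $\theta$ and $V$ for this $z$. For large $n$ we have $x_n-\theta v_n\in V\subseteq P(\omega_n)$. Thus the convex cone $D_P(\omega_n)$ contains $v_n$ and $-v_n$, and so it contains $0$. This gives $x_n\in P(\omega_n)$, a contradiction.
\end{proof}

\section{Characterization Results}\label{sec_results}
The following proposition connects games with Theorem \ref{selection}. It holds in any dimension.

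\begin{proposition}\label{game}
Let $m\geq2$ and let $P$ be $m$-solvable on $E$. Then there is a relatively open set $O\subseteq E\times Y\times E$ such that
\begin{itemize}
\item[(i)] $(x,y,z)\in O$ whenever $x,z\in E$ and $z\in P(x,y)$;
\item[(ii)] $x\notin\co\{z_1,\dots,z_m\}$ whenever $(x,y,z_i)\in O$ for $i=1,\dots,m$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\Delta\subseteq\R^m$ be the simplex of probability vectors, and let $\Omega=\Delta\times E^m\times Y$. For $\omega=(\lambda,z_1,\dots,z_m,y)\in\Omega$, put $\xi(\omega)=\sum_i\lambda_iz_i$ and
\begin{equation}\label{GP}
G(\omega)=\{\mu\in\Delta\mid\mu_i<1/m\text{ for every $i$ with }z_i\in P(\xi(\omega),y)\}.
\end{equation}
This map has the form (\ref{G}), with $B=\Delta$ of dimension $m-1$. We verify condition (b) of Theorem \ref{selection} by means of a game.

Let $\Phi:\Delta^m\to\Omega^m$ be continuous. Write $\Phi_c(q)=(\lambda^c,z_1^c,\dots,z_m^c,y^c)$ and $\xi^c=\xi(\Phi_c(q))$, suppressing the dependence on $q$. Choose a sequence $(e_n^*)$ in $B_X^*$ which separates the points of $X$. Then $(v\,|\,v')=\sum_n2^{-n}\langle e_n^*,v\rangle\langle e_n^*,v'\rangle$ is a continuous inner product on $X$. Consider the game with the following $m+2$ players.
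\begin{itemize}
\item[-] For $c=1,\dots,m$, player $c$ chooses $x_c\in E$. The preferred set is $P(x_c,y^c)$ and the feasible set is
\[
K_c(q)=\co\big\{\xi^c+\min\{1,mq_{c,i}\}(z_i^c-\xi^c)\ \big|\ i=1,\dots,m\big\}\subseteq E.
\]
\item[-] One player chooses $p\in\Delta^m$, without further constraint, to minimize
\[
\sum_{c=1}^m\sum_{i=1}^mp_{c,i}\,(z_i^c-\xi^c\,|\,x_c-\xi^c).
\]
\item[-] One player chooses $q\in\Delta^m$, without further constraint, to minimize the squared Euclidean distance from $q$ to $p$.
\end{itemize}
Each $K_c$ is the convex hull of finitely many continuous functions, so it is u.s.c.\ and l.s.c. The first $m$ players are $P$-players on $E$ and the last two are classical. Hence there is an equilibrium $(x,p,q)$, and clearly $p=q$.

Fix $c$ and put $g=x_c-\xi^c$. Since $\sum_i\lambda_i^c(z_i^c-\xi^c\,|\,g)=0$, the least of the numbers $(z_i^c-\xi^c\,|\,g)$ is non-positive. By optimality of $p=q$, it follows that $(z_i^c-\xi^c\,|\,g)\leq0$ whenever $q_{c,i}>0$. Hence $(z-\xi^c\,|\,g)\leq0$ for all $z\in K_c(q)$. Taking $z=x_c$ gives $g=0$, that is, $x_c=\xi^c$. If $q_{c,i}\geq1/m$, then $z_i^c\in K_c(q)$, and the equilibrium condition gives $z_i^c\notin P(\xi^c,y^c)$. Thus $q_c\in G(\Phi_c(q))$, as required.

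By Theorem \ref{selection}, $G$ has a Kakutani sub-map $S$. The sets
\[
M_i=\{\omega\in\Omega\mid\mu_i\geq1/m\text{ for some }\mu\in S(\omega)\},\qquad i=1,\dots,m,
\]
are closed and cover $\Omega$. Let $\pi_i(\omega)=(\xi(\omega),y,z_i)$. Since $\Delta\times E^m$ is compact, $\pi_i(M_i)$ is closed in $E\times Y\times E$. Define
\[
O=(E\times Y\times E)\setminus\bigcup_{i=1}^m\pi_i(M_i).
\]
If $\omega\in M_i$, then $z_i\notin P(\xi(\omega),y)$ by (\ref{GP}). This proves (i). If $x=\sum_i\lambda_iz_i$ with $\lambda\in\Delta$ and $z_i\in E$, then $(\lambda,z_1,\dots,z_m,y)$ lies in some $M_i$, and so $(x,y,z_i)\notin O$. This proves (ii).
\end{proof}

\subsection{Generalized Games over Finite Dimensional Spaces}
We now prove the converse of Theorem \ref{SS}. No convexity, continuity or measurability of $P$ is assumed.

\begin{theorem}\label{main}
Let $X=\R^d$, let $E\subseteq X$ be non-empty, compact and convex, and let $P$ be any preference map. The following are equivalent:
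\begin{itemize}
\item[(a)] $P$ is solvable on $E$;
\item[(b)] $P$ is $(d+1)$-solvable on $E$;
\item[(c)] $P$ has a majorant on $E$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (a) implies (b). Assume (b), take $O$ from Proposition \ref{game} with $m=d+1$, and let $Q$ be the map with graph $O$. By (i) it contains $P(x,y)\cap E$. By (ii) and Carath\'eodory's theorem, $x\notin\co Q(x,y)$. This proves (c).

Assume (c). In a given game, replace the preference of each $P$-player by $Q(x_\nu,\varphi_\nu(x_{-\nu}))\cap C_\nu$. These maps, and the preferences of classical players, satisfy the hypotheses of Theorem \ref{SS}. An equilibrium of the new game is an equilibrium of the original one, which proves (a).
\end{proof}

The last argument allows different players to have different preference maps. We therefore obtain the maximal domain.

\begin{corollary}\label{domain}
Let $\mathcal D$ be any family of pairs $(P,E)$ with finite dimensional strategy spaces. Consider the games in which each player is classical or is a $P$-player on $E$ for some $(P,E)\in\mathcal D$. All these games have an equilibrium if and only if $P$ has a majorant on $E$ for every $(P,E)\in\mathcal D$.
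\end{corollary}

Next we show that in finite dimensions the variational method reaches every solvable preference.

\begin{theorem}\label{variational}
Let $X=\R^d$ and let $P$ be any preference map. The following are equivalent:
\begin{itemize}
\item[(a)] $P$ is solvable;
\item[(b)] $P$ is $(d+1)$-solvable;
\item[(c)] $P$ has a principal operator on every non-empty compact convex set.
\end{itemize}
\end{theorem}
\begin{proof}
By Proposition \ref{qvi}, only (b)$\Rightarrow$(c) needs proof. Given $E$, choose an open ball $U\supseteq E$. By Theorem \ref{main}, $P$ has a majorant $Q$ on $\overline U$. Put $Q'(x,y)=\co(Q(x,y)\cap U)$ for $x\in U$, and $Q'(x,y)=\emptyset$ otherwise. Then $Q'$ has convex values and $x\notin Q'(x,y)$.

The graph of $Q'$ is open in $X\times Y\times X$. Indeed, let $z$ be a convex combination of finitely many points $z_i\in Q(x,y)\cap U$, with $x\in U$. For some $\epsilon>0$ and all $(x',y')$ near $(x,y)$, the set $Q(x',y')\cap U$ contains the $\epsilon$-balls about the $z_i$. So $Q'(x',y')$ contains the $\epsilon$-ball about $z$.

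In particular, $Q'$ is mid-point continuous, and it has a principal operator on $X$ by Proposition \ref{operator}. Since $P(x,y)\cap E\subseteq Q'(x,y)$ for $x\in E$, the restriction of this operator to $E\times Y$ is a principal operator of $P$ on $E$.
\end{proof}

Theorem \ref{selection} also gives a converse for ordinary Nash games. Sufficient conditions for a best reply map to have a u.s.c.\ sub-map can be found in \cite{khan}. The next result shows that such a sub-map is necessary. It applies to every payoff which is upper semi-continuous and quasi-concave in the player's own strategy, however it depends on $y$.

\begin{corollary}
Let $X=\R^d$, and suppose $M(y)=\{x\in E\mid P(x,y)\cap E=\emptyset\}$ is closed and convex for each $y$. Consider the games with $K_\nu\equiv C_\nu$ for all $\nu$ which consist of classical players and $d+1$ $P$-players with strategy set $E$. All these games have an equilibrium if and only if $M$ has a Kakutani sub-map.
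\end{corollary}
\begin{proof}
If $S$ is a Kakutani sub-map, apply Kakutani's theorem to the product of the maps $S(\varphi_\nu(x_{-\nu}))$ and the best reply maps of the classical players. Conversely, let $\Phi:E^{d+1}\to Y^{d+1}$ be continuous. Let one classical player choose $q\in E^{d+1}$ to minimize $\sum_c\|q_c-x_c\|^2$, and give player $c$ the preference $P(x_c,\Phi_c(q))$. An equilibrium satisfies $q_c\in M(\Phi_c(q))$ for all $c$. Now apply Theorem \ref{selection}.
\end{proof}

\begin{remark}
Corollary \ref{domain} concerns hypotheses placed on each preference separately and valid for all continuous convex constraints. It does not restrict theorems whose hypotheses link a preference to a particular constraint map or to the preferences of the rivals.
\end{remark}

\begin{remark}
The proofs give a test for solvability which does not mention games. For $X=\R^d$, the map $P$ is solvable on $E$ if and only if condition (c) of Theorem \ref{selection} holds for the inequalities in (\ref{GP}), with $m=d+1$. If $Y$ is Euclidean, and $E$ and the graph of $P$ are semialgebraic over $\mathbb Q$, this condition is a first order sentence about real numbers. Solvability is then decidable by Tarski's theorem.
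\end{remark}

\subsection{Generalized Games over Banach Spaces}
We return to the setting of \cite{sv}. For convex preferences having the upper half of mid-point continuity, even in its weak form, the following result identifies the exact condition which must replace the lower half.

\begin{theorem}\label{banach}
Let $P:X\times Y\rightrightarrows X$ be convex valued and weakly upper mid-point continuous. The following are equivalent:
\begin{itemize}
\item[(a)] $P$ is solvable;
\item[(b)] $P$ is $2$-solvable;
\item[(c)] $P$ has no reversal;
\item[(d)] $P$ has a principal operator on $X$.
\end{itemize}
\end{theorem}
\begin{proof}
By Propositions \ref{qvi} and \ref{operator}, only (b)$\Rightarrow$(c) needs proof. Suppose there is a reversal. After rescaling, we have
\[
x+v\in P(x,y),\qquad z_n=x_n+\lambda_nv_n\in P(x_n,y_n),
\]
where $(x_n,y_n)\to(x,y)$, $v_n\to-v$ and $\lambda_n>0$. Passing to a subsequence, we may assume that $(\lambda_n)$ converges in $[0,\infty]$.

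We first reduce to the case of a finite limit. Let $\lambda_n\to\infty$. By the continuity assumption, there are $\theta\in(0,1]$ and $w_n\in P(x_n,y_n)$ with $w_n\to x+\theta v$. For large $n$, the point $\frac2{\lambda_n}z_n+(1-\frac2{\lambda_n})w_n$ lies in $P(x_n,y_n)$. It equals $x_n+(2-\theta)\tilde v_n$, where
\[
\tilde v_n=\frac{2v_n+(1-2/\lambda_n)(w_n-x_n)}{2-\theta}\longrightarrow-v.
\]
So we may replace $v_n$ by $\tilde v_n$ and $\lambda_n$ by $2-\theta$.

Now the sequences $(x_n)$, $(z_n)$ and $z_n'=x_n-v_n$ all converge, and $z_n'\to x+v$. The closed convex hull $E$ of their terms is compact. Take $O$ from Proposition \ref{game} with $m=2$. By (i), it contains $(x_n,y_n,z_n)$ and $(x,y,x+v)$. Being relatively open, it also contains $(x_n,y_n,z_n')$ for large $n$. Since $x_n\in\co\{z_n,z_n'\}$, this contradicts (ii).
\end{proof}

In Euclidean spaces, lower semi-continuity with open convex values and $x\notin P(x,y)$ is sufficient for equilibrium (see \cite{cotrina,sv1}). This is no longer true in Hilbert space.

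\begin{example}
Let $X=\ell^2$, with orthonormal basis $e_0,e_1,\dots$, and $Y=\R$. Put $g(y)=e_0$ for $y\leq0$, $g(1/n)=e_n$ for $n\geq1$, and $g(y)=e_1$ for $y\geq1$. Extend $g$ affinely to each interval $[\frac1{n+1},\frac1n]$. Let
\[
P(x,y)=\{z\mid\langle g(y),z-x\rangle>0\}.
\]
We have $\dist(z,P(x,y))=\max\{0,\langle g(y),x-z\rangle\}/\|g(y)\|$ and $1/\sqrt2\leq\|g(y)\|\leq1$. The function $g$ is continuous except from the right at $0$, where it tends weakly to zero. Hence $P$ is l.s.c. However, $e_0\in D_P(0,0)$ and $-e_0+e_n/n\in D_P(0,1/n)$. By Theorem \ref{banach}, $P$ is not $2$-solvable.
\end{example}

\subsection{Sharpness of the Characterizations}
We show that the number $d+1$ and the restriction to finite dimensions in Theorems \ref{main} and \ref{variational} are both needed. The examples rest on an existence result which requires neither a majorant nor a principal operator.

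Let $Y=\R$ and $R>0$. Let $A\subseteq\R$ be compact with empty interior, and let $v:A\to X$ be any function. For $y\in A$, put
\begin{equation}\label{ex}
\begin{aligned}
L(y)&=\{x^*\in RB_X^*\mid\langle x^*,v(y)\rangle\leq-1\},\\
P(x,y)&=\{z\in X\mid\langle x^*,z-x\rangle<0\text{ for all }x^*\in L(y)\}.
\end{aligned}
\end{equation}
For $y\notin A$, put $L(y)=RB_X^*$ and $P(x,y)=\emptyset$. If $y\in A$ and $L(y)\neq\emptyset$, then $P(x,y)$ is an open convex set which omits $x$ and contains $x+tv(y)$ for all $t>0$.

\begin{proposition}\label{ksolv}
Let $k\geq1$. Suppose each $y\in A$ has an open neighbourhood $V_y$ such that, for all $y_1,\dots,y_k\in A$,
\[
V_{y_1}\cap\dots\cap V_{y_k}\neq\emptyset\quad\text{implies}\quad L(y_1)\cap\dots\cap L(y_k)\neq\emptyset.
\]
Then the map $P$ in (\ref{ex}) is $k$-solvable.
\end{proposition}
\begin{proof}
The hypothesis passes to smaller $k$, and games with only classical players have an equilibrium. So consider a game with exactly $k$ $P$-players, labelled $1,\dots,k$, and suppose it has no equilibrium. Let $\varphi(x)=(\varphi_c(x_{-c}))_{c\leq k}\in\R^k$, and write $\mathbf L(y)=\prod_cL(y_c)$ for $y\in\R^k$. With $\mathbb B$ and $W$ as in Proposition \ref{qvi}, the set
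\[
H=\{(\varphi(x),x^*)\mid(x,x^*)\in W\}
\]
is compact. If $(x,x^*)\in W$ and $x^*\in\mathbf L(\varphi(x))$, then $x$ is an equilibrium. Hence $H$ misses each compact set $\{y\}\times\mathbf L(y)$. Therefore every $y\in\R^k$ has an open neighbourhood $N_y$ with
\begin{equation}\label{miss}
(N_y\times\mathbf L(y))\cap H=\emptyset.
\end{equation}
Shrinking $N_y$, we may assume that $y'\in N_y$ and $y_c\in A$ imply $y'_c\in V_{y_c}$.

The set $J=\{y\in\varphi(C)\mid y_c\in A\text{ for some }c\}$ is compact and has empty interior in $\R^k$. Such a set has covering dimension at most $k-1$. Consequently, any cover of it by open subsets of $\R^k$ has a finite open refinement which covers it and in which no $k+1$ members meet (see \cite[Sections 1.8 and 3.1]{engelking}). We thus obtain finitely many open sets $U_i\subseteq N_{y^i}$ covering $J$, with no point of $\R^k$ in more than $k$ of them. Define
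\[
S(y)=\bigcap_{i\,:\,y\in U_i}\mathbf L(y^i),
\]
where an empty intersection means $\mathbb B$. In the $c$-th coordinate, the proper constraints come from at most $k$ points $y_c^i\in A$, and their neighbourhoods $V_{y_c^i}$ all contain $y_c$. So $S(y)\neq\emptyset$. Since the sets $U_i$ are open, $S$ is a Kakutani map.

Proposition \ref{qvi} gives $(x,x^*)\in W$ with $x^*\in S(\varphi(x))$. By (\ref{miss}), $\varphi(x)$ lies in no $U_i$, so $\varphi(x)\notin J$. Then all the $P$-players have empty preferred sets at $x$. Thus $x$ is an equilibrium, a contradiction.
\end{proof}

\begin{theorem}\label{sharp}
Let $Y=\R$.
\begin{itemize}
\item[(a)] For every $d\geq1$, there is a preference map on $X=\R^d$ which is $d$-solvable but not $(d+1)$-solvable.
\item[(b)] On every infinite dimensional $X$, there is a solvable preference map which has neither a majorant nor a principal operator on some compact convex set $E$.
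\end{itemize}
In both cases the sets $P(x,y)$ are open and convex, and $x\notin P(x,y)$.
\end{theorem}
\begin{proof}
(a) Let $E$ be the closed unit ball. Choose $v_0,\dots,v_d\in E$ with sum zero such that any $d$ of them are linearly independent. Take $R$ so large that any $d$ of the equations $\langle x^*,v_j\rangle=-1$ have a common solution in $RB_X^*$. Partition the Cantor set $A$ into dense subsets $A_0,\dots,A_d$, and put $v(y)=v_j$ on $A_j$. By Proposition \ref{ksolv} with $V_y=\R$, the map (\ref{ex}) is $d$-solvable.

Suppose $Q$ is a majorant on $E$. Each set $\{y\in A\mid v_j\in Q(0,y)\}$ is open and dense in $A$. So these sets have a common point $y$, and then $0\in\co Q(0,y)$. This is impossible. By Theorem \ref{main}, $P$ is not $(d+1)$-solvable.

\smallskip
(b) Choose $u\in X$ and $u^*\in B_X^*$ with $\langle u^*,u\rangle=1$. For each $n\geq1$, choose $w_0^n,\dots,w_n^n\in\ker u^*$ with sum zero such that any $n$ of them are linearly independent. Any $n$ of them together with $u$ are then independent. After multiplying these vectors by a large constant depending on $n$, the Hahn--Banach theorem gives $p_0^n,\dots,p_n^n\in B_X^*$ with
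\[
\langle p_j^n,u\rangle=0,\qquad\langle p_j^n,w_i^n\rangle=-2\quad(i\neq j).
\]
Let $A^n$ be a Cantor set in $I_n=(\frac1{n+1},\frac1n)$, partitioned into dense subsets $A_0^n,\dots,A_n^n$. Define $P$ by (\ref{ex}) with
\[
R=2,\qquad A=\{0\}\cup\bigcup_nA^n,\qquad v(0)=u,\qquad v(y)=w_j^n-u\ \text{ for }y\in A_j^n.
\]

Fix $k$. Put $V_0=(-\frac1{k+1},\frac1{k+1})$, and $V_y=I_n$ for $y\in A^n$. Suppose $V_{y_1},\dots,V_{y_k}$ have a common point. Then the non-zero points $y_i$ lie in a single set $A^n$. If no $y_i$ is zero, then $u^*\in\bigcap_iL(y_i)$. If all are zero, then $-u^*\in\bigcap_iL(y_i)$. In the remaining case $I_n$ meets $V_0$, so $n>k$ and some $A_j^n$ contains none of the $y_i$. Then $p_j^n-u^*\in\bigcap_iL(y_i)$. By Proposition \ref{ksolv}, $P$ is $k$-solvable. As $k$ is arbitrary, $P$ is solvable.

Choose $\epsilon_n>0$ such that the points $z_j^n=\epsilon_n(w_j^n-u)$ have norm at most $1/n$. The closed convex hull $E$ of $0$, $u$ and all the $z_j^n$ is compact. Suppose $Q$ is a majorant on $E$. Since $u\in Q(0,0)$, there is $n$ with $u\in Q(0,y)$ for all $y\in A^n$. As in (a), some $y\in A^n$ has $z_j^n\in Q(0,y)$ for every $j$. But
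\[
(n+1)\epsilon_nu+\sum_{j=0}^nz_j^n=0,
\]
so $0\in\co Q(0,y)$, a contradiction. Hence $P$ has no majorant on $E$. By Remark \ref{opmaj}, it has no principal operator on $E$ either.
\end{proof}

\begin{remark}
By Theorems \ref{variational} and \ref{sharp}, the variational method reaches all solvable preferences on $X$ if and only if $X$ is finite dimensional. For arbitrary preferences on an infinite dimensional space, Proposition \ref{game} gives a necessary condition for solvability, but we do not have a characterization.
\end{remark}

\end{document}
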